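# Generative Modeling through Koopman Collective Variables: A Computational Advantage of Trajectory Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that time-lagged data can remove a computational barrier in generative modeling. Let the target on $\mathbb R^d$ be a Gaussian tilted by an unknown Lipschitz energy of unknown polynomial features of degree $m$. From snapshot pairs of its Langevin diffusion at any fixed lag, a Koopman method with a degree-$m$ dictionary finds collective variables and builds a sampler that is accurate in total variation. It uses $\widetilde O(d^m)$ pairs, which is optimal up to logarithms, and $O(d^{3m+2})$ operations. The energy landscape and the accuracy affect only the constants. As a consequence, mixtures of $k$ Gaussians with unknown, unequal covariances of bounded conditioning can be learned in time $O(d^9)$ for every fixed $k$. For static samples, statistical query algorithms admit no fixed exponent in either problem.

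## 1 Introduction

High-dimensional distributions are often governed by a few collective variables, and a generative model has to find them. With independent samples, this search can be computationally hard even when the variables are linear. Spectral methods for non-Gaussian component analysis pay a power of $d$ that grows with the order of the first informative moment (Tan & Vershynin, 2018), and Wang (2026) studies the same obstacle for denoising models. Mixtures of $k$ Gaussians can be learned with an exponent depending on $k$ (Moitra & Valiant, 2010; Bakshi et al., 2022), and with a fixed exponent in special cases such as separated centered components (Anderson et al., 2024). In general, statistical query algorithms need $d^{\Omega(k)}$ (Diakonikolas et al., 2017), and lattice problems give further evidence of hardness (Bruna et al., 2021).

A second line of research looks for collective variables in dynamics. Its standard tools are time-lagged independent component analysis (Molgedey & Schuster, 1994; Pérez-Hernández et al., 2013) and extended dynamic mode decomposition, or EDMD (Williams et al., 2015). For discrete models, local update dynamics are known to make learning easier (Bshouty et al., 2005; Gaitonde et al., 2025). The structure in those results is sparse in known coordinates.

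Xu et al. (2025) brought Koopman methods to generative modeling with Koopman spectral Wasserstein gradient descent (KSWGD). They argue that temporal information lets it scale to dimensions where static constructions (Li & Marzouk, 2025) struggle. Their bounds assume that a finite spectral approximation is already accurate, so they leave this premise open. It is not even clear that time order is needed. When the noise level is known, the Galerkin matrices of the generator are averages over single frames, and Xu & Ishikawa (2026) run their sampler with such estimators.

We show that time order gives a superpolynomial advantage over static statistical query algorithms. Single frames determine the mass and the mean of the spectral measure of an observable. One lagged correlation then measures how far that spectral measure is from a point mass. For Hermite observables, this controls correlations with test functions of *all* degrees. A dictionary of degree $m$ therefore sees structure that static moments reveal only at much higher order.

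We make three contributions.

1. We learn targets with hidden nonlinear collective variables, with an exponent of $d$ that depends only on their degree (Theorem 4.4).
2. We learn Gaussian mixtures with an exponent independent of the number of components (Corollary 4.6).
3. We show that the sample size of Theorem 4.4 is nearly optimal and that static statistical queries cannot match either result (Proposition 4.7).

The closest positive results that we know use labeled data. They treat linear features (Chen et al., 2021) or quadratic features with a nondegenerate link (Fu et al., 2025). Our proof borrows two ideas. Polynomials whose tensor flattenings have small operator norm behave like new Gaussian coordinates (Nourdin & Peccati, 2012; De & Servedio, 2014). Product structure can be extracted by an energy increment (Frieze & Kannan, 1999).

## 2 Preliminaries

Section 2.1 describes the data, and Section 2.2 collects the Gaussian calculus that we need.

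### 2.1 Koopman Operator and Snapshot Pairs

Let $\pi=e^{-V}$ be a smooth positive probability density on $\mathbb R^d$. The diffusion

$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t$$

is nonexplosive and reversible. Its Koopman semigroup is $\mathcal T^t=e^{-t\mathcal L}$. Here $\mathcal L=-\Delta+\nabla V\cdot\nabla$ is the self-adjoint operator of the form $\int\nabla u\cdot\nabla v\,d\pi$ on $H^1(\pi)$ (Bakry et al., 2014).

Fix a lag $\tau>0$. A *snapshot pair* is $(z,z')=(X_0,X_\tau)$ with $X_0\sim\pi$, and $\Gamma_\pi$ denotes its law. The data are independent snapshot pairs. For another smooth positive density $\nu$, Girsanov's theorem gives

$$\mathrm{KL}(\Gamma_\nu\,\|\,\nu\otimes\mathcal T^\tau)\le\frac\tau4\int|\nabla\log(\nu/\pi)|^2\,d\nu.\tag{1}$$

### 2.2 Hermite Tensors

We write $|f|$ for the Euclidean norm of a tensor, and $f\otimes_rg$ for the contraction of the first $r$ indices of $f$ with those of $g$. If $v$ has order $r$, we put $f[v]=f\otimes_rv$.

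A *flattening* of $f$ is the matrix obtained by splitting its indices into two nonempty groups. Let $\|f\|_\square$ be the largest operator norm of a flattening, with $\|f\|_\square=0$ for vectors. If $f$ has order $n>r\ge1$ and $Q\succeq0$ acts on its first $r$ indices, then

$$|f\otimes_rg|\le\|f\|_\square|g|,\qquad\langle f,(Q\otimes\mathrm{Id})f\rangle\le\operatorname{tr}(Q)\,\|f\|_\square^2.\tag{2}$$

Applying a matrix to one index multiplies $\|f\|_\square$ by at most the operator norm of that matrix.

Let $\gamma=\mathcal N(\bar x,A^{-1})$, with Langevin operator $\mathcal L_0$ and $L^2$ norm $\|\cdot\|_\gamma$. For $f$ of order $n$, define

$$I(f)(x)=\langle f,\mathrm{He}_n(A^{1/2}(x-\bar x))\rangle,$$

where $\mathrm{He}_n$ is the Hermite tensor. This depends only on the symmetrization of $f$. Different orders are orthogonal, and $\|I(f)\|_\gamma^2=n!\,|f|^2$ for symmetric $f$. Writing $A_i$ for $A$ acting on the $i$-th index, we have $\mathcal L_0I(f)=I(\mathcal L_0f)$ with $\mathcal L_0f:=\sum_iA_if$.

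For symmetric $f,g$ of orders $n,p$, put $c_r=r!\binom nr\binom pr$. Then

$$I(f)I(g)=\sum_{r\ge0}c_rI(f\otimes_rg),\qquad\nabla I(f)\cdot\nabla I(g)=\sum_{r\ge1}rc_rI\big((A_1f)\otimes_rg\big).\tag{3}$$

The first identity is the product formula, and the second follows by applying it to derivatives. Hypercontractivity states that a scalar or vector-valued polynomial $u$ of degree at most $n$ satisfies

$$\|u\|_{L^s(\gamma)}\le s^{n/2}\|u\|_\gamma\qquad(s\ge2).\tag{4}$$

See Nourdin & Peccati (2012, Chapter 2) for these facts.

## 3 Koopman Collective Variable Sampling

The method measures how the target deforms the Koopman eigenfunctions of a Gaussian reference. It explains this deformation by matrices of bounded trace and samples along their leading eigenvectors.

### 3.1 The Convexity Gap

For $\mu\ge0$ and $u\in H^1(\pi)$, define the *convexity gap*

$$J_\mu(u)=\mathbb E\Big[u(z)u(z')-(1+\tau\mu)e^{-\tau\mu}u(z)^2+\tau e^{-\tau\mu}|\nabla u(z)|^2\Big].\tag{5}$$

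On a dictionary, it combines the two EDMD matrices with the Dirichlet matrix. Like the residual of Colbrook & Townsend (2024), it detects what the dynamics sends outside the dictionary.

**Proposition 3.1 (Gap and residual).** *For $u,v\in H^1(\pi)$, we have $J_\mu(u)\ge0$ and*

$$\Big|\int(\nabla u\cdot\nabla v-\mu uv)\,d\pi\Big|^2\le\frac{2e^{\tau\mu}}{\tau^2}\,J_\mu(u)\int(v^2+\tau|\nabla v|^2)\,d\pi.\tag{6}$$

*If $u$ is in the domain of $\mathcal L$, then $J_\mu(u)\le\frac{\tau^2}2\|(\mathcal L-\mu)u\|^2_{L^2(\pi)}$.*

*Proof.* See Appendix A.1. ∎

### 3.2 Data-Driven Extraction of Collective Variables

Diagonalizing the gap is not enough. If $x_1$ is a collective variable, then every product $x_1x_j$ can have a large gap, which gives about $d$ large eigenvalues. We use a convex program that charges such products to their lower-degree factors.

Suppose that $B^{-1}\mathrm{Id}\preceq A\preceq B\,\mathrm{Id}$. For each order $n\le m$, fix a width $w_n\le1/(2B)$. Let $\mathcal M_n$ consist of the multiples of $w_n$ within distance $w_n$ of $[n/B,nB]$. For $\mu\in\mathcal M_n$, define on symmetric $n$-tensors

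$$\Psi_\mu=\big(1-|\mathcal L_0-\mu|/w_n\big)_+,$$

and extend it by zero to their orthogonal complement. These operators sum to the identity on symmetric tensors. We call the range of $\Psi_\mu$ a *band*.

Let $\widehat J_\mu$ be the empirical version of (5). For each band, we minimize, to accuracy $w_n^2$,

$$\max_{f\in\text{band},\ |f|=1}\Big\{\widehat J_\mu(I(f))-C_0\sum_{r=1}^n\langle f,(Q_r\otimes\mathrm{Id})f\rangle\Big\}\tag{7}$$

over matrices $Q_r\succeq0$ on $r$-tensors with $\sum_r\operatorname{tr}Q_r\le1$. We keep only the top matrix and call it $Q_n^\mu$, setting it to zero if the band is trivial. With $\operatorname{Tr}_s$ the partial trace over $s$ indices, put

$$H_r=\frac1m\sum_{n=r}^m\frac1{|\mathcal M_n|}\sum_{\mu\in\mathcal M_n}\operatorname{Tr}_{n-r}\big(\Psi_\mu Q_n^\mu\Psi_\mu\big),\tag{8}$$

and $H_r=0$ for $r>m$. Each $H_r$ is positive semidefinite with range in the symmetric tensors. Moreover, $\operatorname{tr}H_r\le1$ and $\operatorname{Tr}_1H_{r+1}\preceq H_r$.

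### 3.3 Sampler and Algorithm

> **Algorithm 1: Koopman collective variable sampling**
>
> **Input:** snapshot pairs, reference $\gamma$, parameters $C_0,w_1,\dots,w_m,K,a,h,M$.
>
> 1. Estimate the gaps from half of the pairs. Solve (7) and form (8).
> 2. Choose orthonormal eigenbases of $H_1,\dots,H_m$. Let $\widehat q$ list the polynomials $I(u)$ for the basis vectors $u$ with eigenvalue at least $1/K$.
> 3. Tile $[-a,a]^{\dim\widehat q}$ by cubes of side $h$. The *cells* are the preimages under $\widehat q$ of these cubes and of the exterior.
> 4. Compute the cell frequencies $\widehat p$ of the first frames in the other half of the pairs.
>
> **Output:** the following sampler, whose law is $\widehat\pi$. Choose a cell according to $\widehat p$. Draw from $\gamma$ until a draw lands in that cell or $M$ draws have been made, and return the last draw.

**Complexity.** We count real arithmetic operations and scalar random draws, and we charge $O(D^3)$ for a $D\times D$ eigendecomposition. Forming the gaps from $N$ pairs costs $O(Nd^{2m+1})$. The objective (7) is convex and $C_0\sqrt m$-Lipschitz in the Frobenius norm, on a set of diameter at most 2. Projected subgradient descent therefore solves it in $O(mC_0^2w_n^{-4})$ steps, each of cost $O(d^{3m})$.

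## 4 Complexity and Error Bound Analysis

Section 4.1 treats accurate gap estimates first and finite data next. Section 4.2 applies the analysis to Gaussian mixtures, and Section 4.3 gives lower bounds.

### 4.1 Hidden Polynomial Collective Variables

Fix an integer $m\ge1$, a bound $B\ge2$ and an accuracy $\varepsilon\in(0,1)$.

**Assumption 4.1 (Hidden structure).** The reference $\gamma=\mathcal N(\bar x,A^{-1})$ is known, $B^{-1}\mathrm{Id}\preceq A\preceq B\,\mathrm{Id}$, and

$$\rho:=\frac{d\pi}{d\gamma}=\exp\big(-G(q_1,\dots,q_k)\big).$$

The $q_j$ are polynomials of degree at most $m$ with $\sum_j\operatorname{Var}_\gamma(q_j)\le B$. The function $G$ is smooth with $|\nabla G|\le1$. None of $k$, $q$ and $G$ is known.

**Assumption 4.2 (Integrability).** $\|\rho\|_{L^{1+1/B}(\gamma)}\le B$.

**Proposition 4.3 (Recovery from accurate gaps).** *The parameters of Algorithm 1 can be chosen, depending only on $(m,B,\tau,\varepsilon)$, so that the following holds under Assumptions 4.1 and 4.2. Suppose that*

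1. *$|\widehat J_\mu(I(f))-J_\mu(I(f))|\le w_n^2|f|^2$ for all $n\le m$, all $\mu\in\mathcal M_n$ and all symmetric $n$-tensors $f$;*
2. *$\widehat p$ is within $\varepsilon/8$ in total variation of the cell probabilities under $\pi$.*

*Then $\mathrm{TV}(\widehat\pi,\pi)\le\varepsilon$.*

*Proof.* See Appendix A.2. ∎

**Theorem 4.4 (Generative modeling from snapshot pairs).** *There is a constant $C=C(m,B,\tau,\varepsilon)$ with the following property. For every $d$ and every target satisfying Assumptions 4.1 and 4.2, Algorithm 1 uses at most*

$$C\,d^m\log^{m+1}(2d)\ \text{ pairs}\qquad\text{and}\qquad C\,d^{3m+2}\ \text{ operations},$$

*and with probability at least $9/10$ its output satisfies $\mathrm{TV}(\widehat\pi,\pi)\le\varepsilon$. It selects at most $C$ collective variables, and each new sample costs at most $Cd^{m+1}$ operations.*

*Proof.* See Appendix A.3. ∎

**Remark 4.5.** The Lipschitz constant of $G$ can be absorbed into $q$, and a bound on the oscillation of $G$ gives Assumption 4.2. The theorem thus covers every smooth, bounded, Lipschitz multi-well landscape in hidden polynomial coordinates. It needs no informative low-order moment and no separation between eigenvalues. The constant $C$ is effective but very large, so the result concerns the dependence on dimension.

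### 4.2 Gaussian Mixtures

The log-density of a Gaussian mixture is a Lipschitz function of quadratic polynomials. A clustering step supplies the references, so none has to be given.

**Corollary 4.6 (Mixtures with a fixed exponent).** *Let $\pi=\sum_{i=1}^k\alpha_i\,\mathcal N(b_i,\Sigma_i)$ have unknown parameters with $\alpha_i\ge1/\kappa$ and $\kappa^{-1}\mathrm{Id}\preceq\Sigma_i\preceq\kappa\,\mathrm{Id}$. There is an algorithm that uses $Cd^4$ snapshot pairs and $Cd^9$ operations, where $C=C(k,\kappa,\tau,\varepsilon)$, and with probability at least $9/10$ returns a sampler within $\varepsilon$ of $\pi$ in total variation.*

*Proof.* See Appendix A.4. ∎

The means are unrestricted. The components may overlap, or they may be so far apart that no pair shows a transition between them.

### 4.3 Lower Bounds

A *static statistical query* of tolerance $t$ submits a function $\varphi:\mathbb R^d\to[-1,1]$ and receives $\int\varphi\,d\pi$ up to an adversarial error $t$. This models the use of empirical averages over about $t^{-2}$ independent samples.

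**Proposition 4.7 (Lower bounds).** *Let $\gamma=\mathcal N(0,\mathrm{Id})$. Consider algorithms that reach total variation error $\varepsilon$ with probability at least $9/10$.*

1. *For $B=2$, small $\varepsilon=\varepsilon(m)$ and large $d$, the class of Theorem 4.4 requires at least $c(m,\tau)\,d^m$ snapshot pairs, whatever the running time.*
2. *For every integer $j\ge1$ there are $B,k,\kappa,\varepsilon$ such that, for large $d$, some family of targets requires $\exp(c\sqrt d)$ static queries of tolerance $d^{-j}$. These targets satisfy the hypotheses of Corollary 4.6 and those of Theorem 4.4 with $m=1$.*

*Proof.* See Appendix A.5. ∎

Part 2 uses the construction of Diakonikolas et al. (2017). We include its short proof to confirm that the hard instances lie in our classes. On those same instances, $O(d\log^2d)$ snapshot pairs suffice for every $j$.

## 5 Interpretation for the Linear Dictionary

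For linear observables, the mechanism has an explicit form that needs no structural assumption. Take $\gamma=\mathcal N(0,\mathrm{Id})$. The matrix of $J_1$ is

$$\mathsf J=\mathbb E[zz'^\top]-(1+\tau)e^{-\tau}\,\mathbb E[zz^\top]+\tau e^{-\tau}\,\mathrm{Id}.$$

For isotropic data, its eigenvectors are those of time-lagged independent component analysis.

**Proposition 5.1 (Dimension reduction).** *Let $\pi$ have a finite second moment, and let $\pi_E$ be its marginal on a subspace $E$. With $\Pi_{E^\perp}$ the projector onto $E^\perp$,*

$$W_1\big(\pi,\pi_E\otimes\gamma_{E^\perp}\big)^2\le\frac{2e^\tau(1+4\tau)}{\tau^2}\operatorname{tr}(\Pi_{E^\perp}\mathsf J).$$

*If $\rho$ depends on only $k$ linear coordinates and $E$ is the leading $k$-dimensional eigenspace of a symmetric estimate $\widehat{\mathsf J}$, then the trace is at most $2k\|\widehat{\mathsf J}-\mathsf J\|_{\rm op}$.*

*Proof.* See Appendix A.6. ∎

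For isotropic targets, every departure from Gaussianity thus slows the decay of some linear correlation. The bound parallels the certified dimension reduction of Zahm et al. (2022), with snapshot pairs in place of gradients of the log-density.

## 6 Conclusion

Snapshot pairs let a degree-$m$ dictionary find degree-$m$ collective variables, with an exponent of $d$ that does not depend on the energy built on them. This establishes a form of the high-dimensional advantage that motivates KSWGD, although our sampler is not its particle scheme. The analysis requires stationary pairs and a known diffusion coefficient, and the static lower bound is restricted to statistical queries. It remains open whether the constants can be made practical, and whether mixtures can be learned in time polynomial in $d$ and $k$ together.

## Appendix A: Theory

### A.1 Proof of Proposition 3.1

Let $\sigma_u$ be the spectral measure of $u$ for $\mathcal L$. Then $J_\mu(u)=\int j\,d\sigma_u$, where

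$$j(\lambda)=e^{-\tau\lambda}-e^{-\tau\mu}+\tau e^{-\tau\mu}(\lambda-\mu)=e^{-\tau\mu}(e^{-x}-1+x),\qquad x=\tau(\lambda-\mu).$$

For $x\le0$ we have $e^{-x}-1+x\ge x^2/2$. For $x\ge0$,

$$(1+x)(e^{-x}-1+x)=x^2-1+(1+x)e^{-x}\ge x^2/2.$$

Since $x\le\tau\lambda$ and $j''\le\tau^2$ on $[0,\infty)$, it follows that

$$\frac{\tau^2e^{-\tau\mu}(\lambda-\mu)^2}{2(1+\tau\lambda)}\le j(\lambda)\le\frac{\tau^2}2(\lambda-\mu)^2.$$

The integral on the left of (6) is the inner product of $(1+\tau\mathcal L)^{-1/2}(\mathcal L-\mu)u$ with $(1+\tau\mathcal L)^{1/2}v$. Cauchy–Schwarz and the lower bound on $j$ give (6). The upper bound on $j$ gives the last claim. ∎

### A.2 Proof of Proposition 4.3

Put $\eta=\varepsilon/8$. In Steps 1–3, the constants $C$ depend only on $(m,B,\tau,\varepsilon)$ and **not on the widths** $w_n$, which are chosen in Step 4.

Hölder's inequality, Assumption 4.2 and (4) give, for polynomial maps $u$ of degree at most $n$,

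$$\|u\|_{L^s(\pi)}\le B(2Bs)^{n/2}\|u\|_\gamma\qquad(s\ge2).\tag{9}$$

Assumption 4.1 gives

$$(v\cdot\nabla\log\rho)^2\le\sum_j(v\cdot\nabla q_j)^2\quad(v\in\mathbb R^d),\qquad\sum_j\|\nabla q_j\|_\gamma^2\le mB^2.\tag{10}$$

In particular, every polynomial $u$ is in the domain of $\mathcal L$, and

$$\mathcal Lu=\mathcal L_0u-\nabla\log\rho\cdot\nabla u.\tag{11}$$

**Step 1: Truncation.** By Assumption 4.2, choose $\beta=\beta(B,\varepsilon)\ge1$ with $\int\rho\mathbf 1_{\rho>\beta}\,d\gamma\le\eta$. Take a smooth function $\chi$ that is the identity on $[0,\beta]$, is constant on $[2\beta,\infty)$, and satisfies $0\le\chi'\le1$ and $|\chi''|\le2/\beta$. Then $\bar\rho=\chi(\rho)$ obeys

$$0\le\bar\rho\le2\beta,\qquad\|\rho-\bar\rho\|_{L^1(\gamma)}\le\eta,\qquad\nabla\bar\rho=\rho\chi'(\rho)\nabla\log\rho,\quad 0\le\rho\chi'(\rho)\le2\beta.$$

Write $\bar\rho=2\beta\sum_{p\ge0}I(T_p)$, where $T_p$ is symmetric of order $p$. Then $|T_p|\le1$. By (10), $\|\nabla\bar\rho\|_\gamma\le C$, and $\mathcal L_0\succeq p/B$ on order $p$. We can therefore fix $\ell=\ell(m,B,\varepsilon)\ge m$ such that the terms with $p>\ell$ have total norm at most $\eta/3$.

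**Step 2: What the convex program certifies.** Expand $q_j=\sum_pI(q_{j,p})$ with symmetric $q_{j,p}$. Let $U_{j,p,r}$ be $A_1q_{j,p}$ viewed as a matrix whose rows carry the first $r$ indices. The matrices

$$Q_r^*=\frac1{mB^3}\sum_j\sum_{p\ge r}U_{j,p,r}U_{j,p,r}^\top\qquad(1\le r\le m)$$

have total trace at most 1. For symmetric $f$ of order $n$ and $r\le\min(n,p)$,

$$|(A_1q_{j,p})\otimes_rf|^2=\langle f,(U_{j,p,r}U_{j,p,r}^\top\otimes\mathrm{Id})f\rangle.$$

Thus (3) yields, for $n\le\ell$,

$$\sum_j\|\nabla I(f)\cdot\nabla q_j\|_\gamma^2\le C\sum_{r\le\min(n,m)}\langle f,(Q_r^*\otimes\mathrm{Id})f\rangle.\tag{12}$$

Now let $n\le m$, and let $f$ lie in the band of $\mu$, so that $|(\mathcal L_0-\mu)f|\le w_n|f|$. Proposition 3.1 and (9)–(12) give

$$J_\mu(I(f))\le C_0\Big(\sum_{r\le n}\langle f,(Q_r^*\otimes\mathrm{Id})f\rangle+w_n^2|f|^2\Big)$$

for some $C_0=C_0(m,B,\tau)$. We use this $C_0$ in (7).

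By hypothesis 1, the minimum of (7) is at most $(C_0+1)w_n^2$. The computed matrices therefore have value at most $(C_0+2)w_n^2$. Using hypothesis 1 again, and (2) for the terms with $r<n$, we obtain on the band

$$J_\mu(I(f))\le C\big(\langle f,Q_n^\mu f\rangle+\|f\|_\square^2+w_n^2|f|^2\big).\tag{13}$$

**Step 3: Low-degree gaps control high-order tensors.** We claim that some $C_1\ge1$, independent of the widths, satisfies

$$|T_p[f]|\le\frac{C_1}{w_n}\big(\|f\|_\square+|H_n^{1/2}f|\big)+C_1\sqrt{w_n}\,|f|\tag{14}$$

for all $1\le n\le p\le\ell$ and all symmetric $n$-tensors $f$. For $n>m$, the number $w_n\in(0,1]$ is arbitrary.

Let $g$ be a symmetric unit tensor of order $p-n$. Use (3) to expand

$$I(g)\,\mathcal L_0I(f)-\nabla I(f)\cdot\nabla I(g).$$

The term with $r=0$ is $I((\mathcal L_0f)\otimes g)$. The terms with $r=n$, if present, cancel, because $(\mathcal L_0f)\otimes_ng=n(A_1f)\otimes_ng$. By (2), the remaining terms have norm at most $C\|f\|_\square$. Integrating against $\bar\rho\,d\gamma$, integrating by parts, and taking the supremum over $g$ gives

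$$|T_p[\mathcal L_0f]|\le C\|f\|_\square+C\sup_g\Big|\int I(g)\,\nabla I(f)\cdot\nabla\bar\rho\,d\gamma\Big|.\tag{15}$$

*Case $n>m$.* All contractions in (12) have $r<n$. By (2), (10) and (12), the right side of (15) is at most $C\|f\|_\square$. The formula $\mathcal L_0^{-1}=\int_0^\infty(e^{-tA})^{\otimes n}dt$ gives $\|\mathcal L_0^{-1}f\|_\square\le B\|f\|_\square$. Replacing $f$ by $\mathcal L_0^{-1}f$ proves (14).

*Case $n\le m$.* First let $f$ lie in the band of $\mu$. Put $u=I(f)$ and $v=I(g)\chi'(\rho)$. Since $|\nabla\chi'(\rho)|\le4|\nabla\log\rho|$, (9) and (10) give $\|v\|_{H^1(\pi)}\le C$. By (11), the integral in (15) equals

$$\int v\,\nabla u\cdot\nabla\log\rho\,d\pi=\int v(\mathcal L_0-\mu)u\,d\pi-\int v(\mathcal L-\mu)u\,d\pi.$$

The first term on the right has absolute value at most $Cw_n|f|$. The second is controlled by (6) and (13). Also $\mu\ge1/(2B)$ and $\mu|T_p[f]|\le|T_p[\mathcal L_0f]|+w_n|f|$. Hence

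$$|T_p[f]|\le C\big(\|f\|_\square+|(Q_n^\mu)^{1/2}f|+w_n|f|\big).\tag{16}$$

For general symmetric $f$, apply (16) to each $f_\mu=\Psi_\mu f$. The triangular function is the characteristic function of the Fejér distribution. Thus $\Psi_\mu$ is an average of the operators $e^{-it\mu}(e^{itA})^{\otimes n}$, each of which preserves the singular values of every flattening. It follows that $\|f_\mu\|_\square\le\|f\|_\square$. Cauchy–Schwarz, $\sum_\mu\Psi_\mu^2\preceq\mathrm{Id}$ and (8) give

$$\sum_\mu|f_\mu|\le|\mathcal M_n|^{1/2}|f|,\qquad\sum_\mu|(Q_n^\mu)^{1/2}f_\mu|\le\sqrt m\,|\mathcal M_n|\,|H_n^{1/2}f|.$$

Since $|\mathcal M_n|\le C/w_n$, summing (16) proves (14).

**Step 4: The Hermite tensors lie near known ellipsoids.** Define $R_0=1$ and

$$R_n=\sum_{\mathcal P}\bigotimes_{S\in\mathcal P}H_{|S|}.$$

The sum runs over set partitions of $\{1,\dots,n\}$, and $H_{|S|}$ acts on the indices in $S$. These matrices appear only in the analysis. In each order, put

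$$\mathcal B(L)=\{R_n^{1/2}y:|y|\le L\}=\{t:tt^\top\preceq L^2R_n\}.$$

This set is compact, convex, and invariant under permutations of indices. Radii add under sums, and two further closure properties hold.

- **Products.** If $t\in\mathcal B(L)$ and $t'\in\mathcal B(L')$, then $t\otimes t'\in\mathcal B(LL')$. This holds because $R_r\otimes R_s\preceq R_{r+s}$.
- **Contractions.** If $t\in\mathcal B(L)$ has order $n$ and $v$ has order $s$ with $|v|\le1$, then $t[v]\in\mathcal B(\sqrt{n!}\,L)$. Indeed, $t[v]t[v]^\top\preceq\operatorname{Tr}_s(tt^\top)$ and $\operatorname{Tr}_1R_n\preceq nR_{n-1}$. For the latter, the traced index either forms its own block or joins one of at most $n-1$ blocks, and we use $\operatorname{tr}H_1\le1$ and $\operatorname{Tr}_1H_{r+1}\preceq H_r$.

We now choose the widths. Fix $\eta_\ell>0$ with $2\beta\ell\sqrt{\ell!}\,\eta_\ell\le\eta/3$. For $n=\ell,\dots,1$ in turn, set

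$$w_n=\min\Big\{\frac1{2B},\frac{\eta_n^4}{4C_1^2}\Big\},\qquad\Lambda_n=\frac{C_1}{w_n},\qquad\sigma_n=\frac{\eta_n^2}{2\Lambda_n},\qquad\eta_{n-1}=\frac{\sigma_n^2}{12}.$$

Call a tensor $T_p[v]$ with $p\le\ell$ and $|v|\le1$ a *slice*. Slices are symmetric and have norm at most 1. Contracting a slice with a unit tensor gives another slice, and each $T_p$ is itself a slice.

*Claim.* There are $L_1\le\dots\le L_\ell$, depending only on $(m,B,\tau,\varepsilon)$, such that every slice of order $n\ge1$ is within $\eta_n$ of $\mathcal B(L_n)$.

We argue by induction on $n$. Let $t$ be a slice of order $n$ and let $L\ge\Lambda_n$. Let $e$ be the nearest point to $t$ in $\mathcal B(L)$, and put $f=t-e$. The nearest point is unique, so $e$ and $f$ are symmetric. Also $|f|\le1$. Optimality of $e$ gives

$$\langle f,e\rangle=\sup_{e'\in\mathcal B(L)}\langle f,e'\rangle=L|R_n^{1/2}f|\ge\Lambda_n|H_n^{1/2}f|.$$

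If $t=T_p[v]$, then $|f|^2+\langle f,e\rangle=\langle f,t\rangle\le|T_p[f]|$. Inequality (14) therefore implies

$$|f|^2\le\Lambda_n\|f\|_\square+\eta_n^2/2.\tag{17}$$

For $n=1$ we have $\|f\|_\square=0$, which proves the claim with $L_1=\Lambda_1$.

Let $n\ge2$ and suppose that $|f|>\eta_n$. Then $s:=\|f\|_\square\ge\sigma_n$ by (17). The leading singular vectors of a maximizing flattening are unit tensors $u,u'$ of orders less than $n$, with $f[u']=su$ and $f[u]=su'$.

Now $su=t[u']-e[u']$, and likewise for $su'$. By induction and closure under contractions, $su$ and $su'$ are within $\eta_{n-1}$ of tensors $y,y'\in\mathcal B(L_{n-1}+\sqrt{n!}\,L)$. Since $\eta_{n-1}\le s$,

$$|s\,u\otimes u'-s^{-1}y\otimes y'|\le3\eta_{n-1}=\sigma_n^2/4.$$

The tensor $e+s^{-1}y\otimes y'$ lies in $\mathcal B(L^+)$, where

$$L^+=L+(L_{n-1}+\sqrt{n!}\,L)^2/\sigma_n.$$

Consequently,

$$\operatorname{dist}(t,\mathcal B(L^+))\le\sqrt{|f|^2-s^2}+\sigma_n^2/4\le\operatorname{dist}(t,\mathcal B(L))-\sigma_n^2/4.$$

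Start from $L=\Lambda_n$ and apply $L\mapsto L^+$ a total of $\lceil4/\sigma_n^2\rceil$ times. The distance starts at no more than 1, and it drops by $\sigma_n^2/4$ whenever it exceeds $\eta_n$. The final radius therefore serves as $L_n$, proving the claim.

In particular, each $T_p$ with $1\le p\le\ell$ is within $\eta_\ell$ of $\mathcal B(L_\ell)$.

**Step 5: From ellipsoids to collective variables.** Consider products $I(u_1)\cdots I(u_s)$ of total order at most $n$, where each $u_i$ is a basis eigenvector of some $H_r$ with eigenvalue at least $1/K$. The empty product is allowed. Let $\mathcal Q_n(K)$ consist of their linear combinations with coefficients of absolute sum at most $K$.

*Claim.* For all $n$, $L$ and $\delta>0$ there is $K=K(n,L,\delta)$ such that, for every $n$-tensor $t\in\mathcal B(L)$, the polynomial $I(t)$ is within $\delta$ of $\mathcal Q_n(K)$ in $L^2(\gamma)$.

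We again use induction, the case $n=0$ being trivial. Write

$$t=\sum_{\mathcal P}\Big(\bigotimes_{S\in\mathcal P}H_{|S|}^{1/2}\Big)y_{\mathcal P},\qquad\sum_{\mathcal P}|y_{\mathcal P}|^2\le L^2.$$

Discarding eigenvalues below $\theta$ changes $t$ by at most $C(n)L\sqrt\theta$. Fix $\theta$ so that $I(t)$ changes by at most $\delta/2$. Each $H_r$ retains at most $1/\theta$ eigenvectors. Up to permutations of indices, what remains is a combination of at most $C(n)\theta^{-n}$ tensors $u_1\otimes\cdots\otimes u_s$, with coefficients bounded by $L$ and with $u_i\in\mathcal B(\theta^{-1/2})$. It suffices to approximate each $I(u_1\otimes\cdots\otimes u_s)$ to any prescribed accuracy.

For $s=1$ there is nothing to prove. Otherwise let $v$ be the symmetrization of $u_2\otimes\cdots\otimes u_s$. By (3),

$$I(u_1\otimes v)=I(u_1)I(v)-\sum_{r\ge1}c_rI(u_1\otimes_rv).$$

The induction hypothesis approximates $I(v)$. By (4), multiplication by $I(u_1)$ increases the error by a factor of at most $C(n)$.

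For a contraction, view $u_1$ as a matrix whose rows carry its first $r$ indices. Let $b_i$ be its left singular vectors with singular value above $\theta'$. There are at most $\theta'^{-2}$ of them, and

$$\Big|u_1\otimes_rv-\sum_iu_1[b_i]\otimes v[b_i]\Big|\le\theta'.$$

The sum has order $n-2r<n$. By the closure properties, it lies in $\mathcal B(L')$ with $L'=L'(n,\theta,\theta')$. Choosing $\theta'$ small and applying the induction hypothesis proves the claim.

Steps 1, 4 and 5 now give $K=K(m,B,\tau,\varepsilon)$ and a polynomial $P$ with

$$\|\bar\rho-P(\widehat q)\|_\gamma\le\eta.$$

Here $P$ has degree at most $\ell$, at most $mK$ variables, and coefficients of absolute sum at most $K$.

**Step 6: The sampler.** Each coordinate of $\widehat q$ has second moment at most $m!$ under $\gamma$. Choose $a$ so that the exterior cell has $\gamma$-mass at most $\eta/(2\beta)$. Choose $h$ so that every polynomial $P$ as above oscillates by at most $\eta$ on each cube.

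Then $\rho$ is within $4\eta$ in $L^1(\gamma)$ of a function that is constant on cells. It is therefore within $8\eta$ of its own conditional expectation given the cell. That conditional expectation is the density of $\pi^*=\sum_c\pi(c)\,\gamma(\cdot\mid c)$, so $\mathrm{TV}(\pi,\pi^*)\le4\eta$.

Let $S$ bound the number of cells. Cells with $\gamma(c)<\eta/(2\beta S)$ have total $\pi$-mass at most $2\eta$, by Step 1. Any other cell is missed by $M=\lceil2\beta S/\eta^2\rceil$ draws with probability at most $\eta$. With exact cell probabilities, the sampler is thus within $3\eta$ of $\pi^*$. Hypothesis 2 adds at most $\eta$, for a total error of $8\eta=\varepsilon$. ∎

### A.3 Proof of Theorem 4.4

We verify the two hypotheses of Proposition 4.3. Fix $n$ and $\mu$, and use an orthonormal basis of the symmetric $n$-tensors, of size $D\le d^m$. Let $Y$ be the symmetric matrix of the integrand in (5), so that $\widehat J_\mu$ averages independent copies of $Y$. Let $Z\succeq0$ be the matrix of

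$$f\mapsto I(f)(z)^2+I(f)(z')^2+|\nabla I(f)(z)|^2.$$

Then $-CZ\preceq Y\preceq CZ$. Writing $Y=Z^{1/2}Y'Z^{1/2}$ with $\|Y'\|\le C$ gives $Y^2\preceq C\operatorname{tr}(Z)Z$. By (9),

$$\|\operatorname{tr}Z\|_{L^s}\le CDs^m,\qquad\|\langle f,Zf\rangle\|_{L^2}\le C|f|^2.$$

For $N\ge8$ copies, taking $s=\log N$ in the second estimate below gives

$$\|\mathbb EY^2\|\le CD,\qquad\big(\mathbb E\max_{i\le N}\|Y_i\|^2\big)^{1/2}\le CD\log^mN.$$

Tropp (2016) shows that independent centered symmetric $D\times D$ matrices $S_i$ satisfy

$$\mathbb E\Big\|\sum_iS_i\Big\|\le C\sqrt{\log(2D)}\,\Big\|\sum_i\mathbb ES_i^2\Big\|^{1/2}+C\log(2D)\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2}.$$

Hence

$$\mathbb E\|\widehat J_\mu-J_\mu\|_{\rm op}\le C\sqrt{\frac{D\log(2D)}N}+\frac{CD\log(2D)\log^mN}N.$$

The number of bands does not depend on $d$. Taking $N$ to be a large multiple of $d^m\log^{m+1}(2d)$ gives hypothesis 1 with probability at least $0.95$.

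The second half of the data is independent of the cells. Its frequencies have expected total variation error at most $\sqrt{S/N}$, which gives hypothesis 2 with probability at least $0.95$. The operation count follows from Section 3.3. Each new sample needs at most $M$ Gaussian vectors and evaluations of $\widehat q$. ∎

### A.4 Proof of Corollary 4.6

Write $\theta=(b,\Sigma)$, with the Euclidean–Frobenius norm, and let $N_\theta$ be the corresponding Gaussian. Call $\theta$ *admissible* if $\kappa^{-1}\mathrm{Id}\preceq\Sigma\preceq\kappa\,\mathrm{Id}$. Constants depend on $(k,\kappa,\tau)$ unless indicated otherwise. Each stage uses fresh data, with constants large enough that the total failure probability is below $1/10$.

For admissible $\theta,\theta'$ at distance $R$, for $s=1/(2\kappa^2)$, and for polynomial maps $u$ of degree at most 2,

$$\begin{gathered}\int\sqrt{N_\theta N_{\theta'}}\le e^{-R^2/C},\qquad\int(N_\theta/N_{\theta'})^{1+s}\,dN_{\theta'}\le e^{CR^2},\\ \|\nabla\log(N_\theta/N_{\theta'})\|_{L^4(N_\theta)}\le CR,\qquad\|u\|_{L^8(N_\theta)}\le C(1+R)^2\|u\|_{L^2(N_{\theta'})}.\end{gathered}\tag{18}$$

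The first two bounds follow by diagonalizing the covariances simultaneously and evaluating one-dimensional Gaussian integrals. The last two follow by computing means and variances and applying (4).

**Step 1: Rough parameters.** We use the standard spectral projection argument (compare Achlioptas & McSherry, 2005). Suppose that a random vector in $\mathbb R^D$ has mean $v_i$ on component $i$ and centered directional fourth moments at most $C$. Take $N=CD^2$ samples.

The data matrix is $F+E$, where the columns of $F$ are component means, so $\operatorname{rank}F\le k$. An entrywise variance bound gives $\|E\|\le C\sqrt N$ with high probability. If $\Pi$ projects onto the $k$ leading left singular vectors of the data, then $\|(\mathrm{Id}-\Pi)F\|\le2\|E\|$. With high probability each mean occurs at least $N/(2\kappa)$ times, so $|v_i-\Pi v_i|\le C$.

Apply this first to $x$, obtaining $\Pi$. On component $i$, the vector

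$$\Theta(x)=\big(x,(x-\Pi x)(x-\Pi x)^\top\big)$$

has mean within $C$ of $\theta_i$, because $|b_i-\Pi b_i|\le C$ and $\operatorname{rank}\Pi\le k$. Its centered directional fourth moments are bounded. A second application gives a projector $\Pi'$ of rank at most $k$ such that $\Xi=\Pi'\Theta$ satisfies $\int|\Xi-\theta_i|^2\,dN_{\theta_i}\le C$. By (4),

$$N_{\theta_i}(|\Xi-\theta_i|>t)\le Ce^{-t/C}.\tag{19}$$

**Step 2: Grouping.** Evaluate $\Xi$ at a bounded number of fresh samples. With high probability, the resulting set has Hausdorff distance at most a constant $\Delta_0\ge1$ from $\{\theta_1,\dots,\theta_k\}$.

Let $\Phi(\Delta)\ge100\Delta$ be an increasing function, to be chosen in Step 3. Start with singleton groups and $\Delta=\Delta_0$. Whenever two groups are closer than $\Phi(\Delta)$, merge them and replace $\Delta$ by $2\Delta+\Phi(\Delta)$. After a bounded number of merges, the groups have diameter at most $\Delta$ and mutual distance at least $\Phi=\Phi(\Delta)$.

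Each $\theta_i$ is within $\Delta_0$ of exactly one group. This splits the target into submixtures, $\pi=\sum_c\alpha_c\pi_c$. Let $\theta_c$ be the nearest admissible parameter to one point of group $c$, and put $\gamma_c=N_{\theta_c}$. The admissible set is convex, so

$$|\theta_i-\theta_c|\le2\Delta\quad(i\in c),\qquad|\theta_j-\theta_c|\ge\Phi-2\Delta\quad(j\notin c).$$

For $i\in c$, take $q_i=\log(N_{\theta_i}/\gamma_c)$ and $G(q)=-\log\sum_{i\in c}(\alpha_i/\alpha_c)e^{q_i}$. By (18) and the Gaussian Poincaré inequality, $\pi_c$ satisfies Assumptions 4.1 and 4.2 with reference $\gamma_c$, degree $m=2$ and $B=B(k,\kappa,\Delta)$.

**Step 3: Pairs from one group.** Let $p_j=\alpha_jN_{\theta_j}/\pi$ and $p_c=\sum_{i\in c}p_i$. Then

$$\nabla\log\frac{\pi_c}\pi=\sum_{i\in c,\ j\notin c}\frac{p_i}{p_c}\,p_j\,\nabla\log\frac{N_{\theta_i}}{N_{\theta_j}},\qquad p_j^2\le p_j\le\sqrt{\kappa N_{\theta_j}/N_{\theta_i}}.$$

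Put $R_{ij}=|\theta_i-\theta_j|$. Jensen's inequality, Cauchy–Schwarz and (18) give

$$\int|\nabla\log(\pi_c/\pi)|^2\,d\pi_c\le C\sum_{i\in c,\ j\notin c}R_{ij}^2e^{-R_{ij}^2/C}\le Ce^{-\Phi/C}.$$

Since $\Gamma_\pi=\sum_c\alpha_c\,\pi_c\otimes\mathcal T^\tau$, inequality (1) and Pinsker's inequality show that $\Gamma_\pi$ is within $Ce^{-\Phi/C}$ of $\sum_c\alpha_c\Gamma_{\pi_c}$ in total variation.

The sets $U_c=\{|\Xi-\theta_c|\le\Phi/3\}$ are disjoint. Let $\Gamma_c'$ be $\Gamma_\pi$ conditioned on $U_c\times U_c$. By (19), for large $\Phi$,

$$|\Gamma_\pi(U_c\times U_c)-\alpha_c|+\mathrm{TV}(\Gamma_c',\Gamma_{\pi_c})\le Ce^{-\Phi/C}.\tag{20}$$

Both marginals of $\Gamma_c'$ are then bounded by $2\kappa\,\pi|_{U_c}$. For $j\notin c$, (19) gives $N_{\theta_j}(U_c)\le Ce^{-|\theta_j-\theta_c|/C}$. Cauchy–Schwarz and the last bound of (18) therefore yield

$$\int_{U_c}|u|^4\,d\pi\le C(\Delta)\|u\|_{\gamma_c}^4$$

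for polynomial maps of degree at most 2, with $C(\Delta)$ independent of $\Phi$.

For unit $f$, the integrand of $J_\mu(I(f))$ thus has second moment at most $C(\Delta)$ under both $\Gamma_c'$ and $\Gamma_{\pi_c}$. By (20) and Cauchy–Schwarz, its two expectations differ by at most $C(\Delta)e^{-\Phi/C}$.

Take the parameters of Proposition 4.3 for $B(k,\kappa,\Delta)$ and accuracy $\varepsilon/2$. Choose $\Phi(\Delta)$ so large that this bias is below $\min_nw_n^2/2$ and the right side of (20) is below $\varepsilon/(100k)$. This choice does not involve $d$, so the final $\Delta$ is bounded in terms of $(k,\kappa,\tau,\varepsilon)$.

The gap matrices have $O(d^4)$ entries of bounded variance. Hence $Cd^4$ pairs, with $C=C(k,\kappa,\tau,\varepsilon)$, give both hypotheses of Proposition 4.3 for every $\pi_c$, using the pairs in $U_c\times U_c$. Mixing the resulting samplers with the empirical group frequencies gives error at most $\varepsilon$. The dominant cost is forming the gaps, which takes $O(d^4\cdot d^5)$ operations. ∎

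### A.5 Proof of Proposition 4.7

**Part 1.** Take $m$ disjoint blocks of $\lfloor d/m\rfloor$ coordinates. The forms that are linear in each block make up a space of dimension $D=\lfloor d/m\rfloor^m$. Its unit ball in $L^2(\gamma)$ contains $2^D$ points at mutual distance at least $1/2$.

Each such form $q$ has a symmetric law, so $\rho_q=1+\frac12\tanh q$ is a density. It satisfies both assumptions with $B=2$. For distinct points $q,q'$, inequality (4) and the Paley–Zygmund inequality give $\gamma(|q-q'|\ge1/4)\ge c(m)$. By Chebyshev's inequality, $|q|,|q'|\le C(m)$ on at least half of this event. The targets are therefore separated by some $c'(m)>0$ in total variation.

By the chain rule and (1), each pair law has divergence at most $\log\frac32+\frac38\tau m$ from $\Gamma_\gamma$. For $\varepsilon<c'(m)/2$ and large $d$, Fano's inequality gives $N\ge c(m,\tau)D$.

**Part 2.** Put $n=5j$. Let $(x_i,\alpha_i)_{i\le n}$ be the Gauss–Hermite rule, which matches the first $2n-1$ moments of $\mathcal N(0,1)$. The mixture $\sum_i\alpha_i\,\mathcal N(x_i/\sqrt2,1/2)$ matches the same moments. Its density $g$ relative to $\mathcal N(0,1)$ is nonconstant, and both $g$ and $g'$ are bounded.

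For a unit vector $v$, set $\rho_v(x)=\frac12(1+g(v\cdot x))$. The target $\rho_v\gamma$ is a mixture of $n+1$ Gaussians with covariances between $\frac12\mathrm{Id}$ and $\mathrm{Id}$. Since $\log(1+g)$ is bounded and Lipschitz, it belongs to both classes, with parameters depending only on $j$.

Random selection gives $\exp(c\sqrt d)$ unit vectors with $|v\cdot v'|\le d^{-1/4}$ for $v\ne v'$. Let $s_0=\|\rho_v-1\|_\gamma^2>0$. The Hermite expansion of $\rho_v-1$ starts at degree at least $2n$, so

$$|\langle\rho_v-1,\rho_{v'}-1\rangle_\gamma|\le s_0\,d^{-n/2}.$$

The densities are uniformly bounded, so the targets are separated by a constant $c(j)$ in total variation. Take $\varepsilon<c(j)/2$.

Answer each query by its mean under $\gamma$ whenever that answer is within tolerance. Suppose it is outside tolerance for $r$ targets. Cauchy–Schwarz, applied to the signed sum of their functions $\rho_v-1$, gives

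$$r^2d^{-2j}\le s_0\big(r+r^2d^{-5j/2}\big).$$

Thus $r\le2s_0d^{2j}$ for large $d$. Fix the algorithm's random choices. If it makes fewer than $\exp(c\sqrt d/2)$ queries, all but a vanishing fraction of the targets produce the same answers. The common output is accurate for at most one of them. Averaging over the random choices shows that the success probability tends to zero for some target. ∎

### A.6 Proof of Proposition 5.1

We use the semigroup solution of Stein's equation (see Ledoux et al., 2015) in the variables $y\in E^\perp$. Let $\varphi$ be smooth and 1-Lipschitz, and let $P_t$ be the Ornstein–Uhlenbeck semigroup acting on $y$. The field $g=\int_0^\infty\nabla_yP_t\varphi\,dt$ satisfies $|g|\le1$ and

$$y\cdot g-\operatorname{div}_yg=\varphi-\int\varphi\,d\gamma_{E^\perp}.$$

Gaussian integration by parts and Bessel's inequality give $|\nabla_yP_tu|^2\le(e^{2t}-1)^{-1}P_t(u^2)$. Apply this to every partial derivative of $\varphi$ and sum. The full Jacobian of $g$ then obeys

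$$\|\nabla g\|_F\le\int_0^\infty(e^{2t}-1)^{-1/2}\,dt<2.$$

Now apply (6) with $\mu=1$, $u=y_i$ and $v=g_i$. Summing over $i$ with Cauchy–Schwarz, and taking the supremum over $\varphi$, gives the stated bound.

If $\rho$ depends only on the projection onto a $k$-dimensional subspace $E_0$, then $\mathcal L(v\cdot x)=v\cdot x$ for $v\perp E_0$. Hence $\mathsf J$ vanishes on $E_0^\perp$. The leading eigenspace $E$ satisfies $\operatorname{tr}(\Pi_E\widehat{\mathsf J})\ge\operatorname{tr}(\Pi_{E_0}\widehat{\mathsf J})$, so

$$\operatorname{tr}(\Pi_{E^\perp}\mathsf J)=\operatorname{tr}(\Pi_{E_0}\mathsf J)-\operatorname{tr}(\Pi_E\mathsf J)\le2k\|\widehat{\mathsf J}-\mathsf J\|_{\rm op}.\qquad∎$$
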